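# Mixtures of AR(1) Components versus Autoregressions: The Exact Price of Truncation, the Shape of the Partial Autocorrelations, and the Worst Case for BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much forecast accuracy can a nonnegative mixture of AR(1) components gain over an autoregression? We answer this with no restriction on the number of components. (i) The best linear predictor from $p$ lags has mean squared error at most $1+1/p$ times that of the best linear predictor from the whole past. When the poles are at most $R<1$ we find the exact worst-case ratio, which is attained by one AR(1) plus white noise. Both bounds hold as matrix inequalities in every dimension. For observables of reversible Markov chains the sharp constant is $1+1/\lfloor p/2\rfloor$. (ii) The partial autocorrelations $\alpha_n$ of a mixture are completely monotone and smaller than $1/n$, and $\alpha_{p+1}$ alone bounds the gain from all lags beyond $p$. (iii) Over Gaussian mixtures whose poles may approach one, we find the worst-case excess error of the BIC-selected autoregression. It has order $\sqrt{\log T/T}$, with an explicit constant.

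## 1 Introduction

Xu (2025) models a stationary series as a sum of independent AR(1) states and white noise, with the poles confined by a fixed or shrinking boundary. In an application, the fitted mixture has 4.2% lower mean squared error than a BIC-selected AR(2). A mixture can have any number of time scales, and in the limit it can have long memory. One might therefore expect that some mixtures beat a short autoregression by an arbitrarily large factor.

**This paper.** We show that none does, and we compute the largest possible advantage for every lag order and every boundary. For example, twenty lags come within 5% of the optimal error for every mixture.

**Contributions.**

1. **The exact price of truncation.** We determine the largest ratio of the $p$-lag prediction error to the infinite-past prediction error, for poles in $[0,R]$, in $[0,1]$ and in $[-1,1]$. The constants do not depend on the dimension of the series.

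2. **The shape of the partial autocorrelations.** They form a completely monotone sequence with $\alpha_{n+1}\le\alpha_n/(1+\alpha_n)$. Deleting the first term gives the partial autocorrelations of another mixture with the same boundary. The fraction of the AR($p$) error that further lags can remove is at most $\alpha_{p+1}$.

3. **The worst case for BIC.** Put $\tau_T=\sqrt{\log T/T}$ and let the poles be at most $1-\delta_T$, where $\delta_T/\tau_T\to c$. Under mild rate conditions, the worst relative excess error of the estimated autoregression is asymptotically $(1+c-\sqrt{c^2+2c})\,\tau_T$.

**Interpretation.** Estimating an unknown level from $p$ noisy observations inflates the forecast error by the factor $1+1/p$. No combination of persistence scales costs more. General stationary series obey no such bound: with $L$ the lag operator and $e_t$ white noise, the ratio for $(1+L^{p+1})^ke_t$ is $\binom{2k}{k}$.

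**Related work.** The closest results are those of Inoue (2000, 2008), who calls these mixtures *reflection positive*. For a fixed long-memory process with regularly varying covariance and memory parameter $d_0$, he shows that $\alpha_n\sim d_0/n$ and that the relative excess error is asymptotic to $d_0^2/p$. Godet (2007) and Chigansky and Kleptsyna (2025) give related asymptotics, and Vera-Valdés (2018) tabulates the loss for a parametric family of aggregates. Our bounds hold at every lag, need no regular variation, and are sharp over the whole class.

Sharan et al. (2018) and Park and Tu (2026) bound the loss from a window of length $p$ in general state-space models by an information quantity divided by $p$. That quantity is unbounded over AR(1) mixtures. Shibata (1980) and Ing (2007) analyze order selection for a fixed short-memory process. We use their device of comparing the sample criterion with a population criterion, but uniformly up to a shrinking boundary.

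Several ingredients are borrowed. Lemma B.1 is a matrix form of the duality between Stieltjes and complete Bernstein functions (Schilling et al., 2012). Hankel expansions of finite predictors appear in Inoue and Kasahara (2006) and Bingham et al. (2012); under their hypotheses, Theorem 4.1(i) could also be derived from the series in the latter paper. The even–odd splitting in Lemma B.2 is that of Delsarte and Genin (1986). Theorem 4.1(ii) was suggested by coefficient bounds for reflectionless Jacobi matrices (see Hur et al., 2016). Theorem 4.2 is akin to invariance properties of passive selfadjoint systems (Arlinskiĭ and Hassi, 2019).

**Organization.** Section 2 sets up the model. Sections 3–5 state the three groups of results, and Section 6 returns to Xu's application. Appendix A contains the proofs, which use lemmas from Appendices B and C.

## 2 Model and prediction errors

Let $y_t\in\mathbb R^d$ be weakly stationary with mean zero and

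$$\Gamma(h)=\mathbb E\,y_{t+h}y_t'=\int\rho^{|h|}\,F(d\rho),\qquad 0^0=1.\tag{1}$$

Here $F$ is a finite measure with values in the real symmetric positive semidefinite matrices. An atom at zero is white noise. We write $y\in\mathcal M_d(J)$ if $F$ is supported in $J$.

The class $\mathcal M_1([0,1])$ contains Xu's models and the long-memory aggregates of Granger (1980). By the spectral theorem, every centered square-integrable vector function of a stationary reversible Markov chain lies in $\mathcal M_d([-1,1])$.

Let $\Sigma_p$ be the error covariance of the best linear predictor of $y_t$ from $y_{t-1},\dots,y_{t-p}$. Then $\Sigma_0=\Gamma(0)$, and $\Sigma_p$ decreases to the innovation covariance $\Sigma_\infty$ in the positive semidefinite order $\preceq$.

When $d=1$ we write $\gamma(h)$ and $\sigma_p^2$, and we assume $F((-1,1))>0$, so that $\sigma_\infty^2>0$. The partial autocorrelation $\alpha_n$ is the last coefficient of the best $n$-lag predictor, and $\sigma_n^2=\sigma_{n-1}^2(1-\alpha_n^2)$. Define the *excess* and the *gain* by

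$$\epsilon_p=\frac{\sigma_p^2}{\sigma_\infty^2}-1,\qquad g_p=1-\frac{\sigma_\infty^2}{\sigma_p^2}=1-\prod_{n>p}(1-\alpha_n^2).\tag{2}$$

The extremal processes will be

$$y_t-Ry_{t-1}=e_t-\theta e_{t-1},\qquad 0<R<1,\quad 0\le\theta\le R,\tag{3}$$

where $e_t$ is standard Gaussian white noise.

**Lemma 2.1** (One pole plus noise). *Up to scale, the processes (3) are the Gaussian mixtures supported on $\{0,R\}$. Their excess is*

$$\epsilon_p(\theta,R)=\frac{(1-\theta^2)\,m(\theta)^2}{1-m(\theta)^2},\qquad m(\theta)=\theta^p\,\frac{R-\theta}{1-R\theta}.\tag{4}$$

## 3 The price of truncation

### 3.1 A fixed boundary

Put $E_p(R)=\max_{0\le\theta\le R}\epsilon_p(\theta,R)$.

**Theorem 3.1** (Exact worst case). *Let $0<R<1$ and $p,d\ge1$. Every $y\in\mathcal M_d([0,R])$ satisfies*

$$\Sigma_p\preceq\{1+E_p(R)\}\,\Sigma_\infty .$$

*Equality holds for $d$ independent copies of (3) at a maximizing $\theta$.*

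### 3.2 No boundary, and a shrinking boundary

**Theorem 3.2** (Universal bounds). *For every $d\ge1$:*

*(i) if $y\in\mathcal M_d([0,1])$ and $p\ge1$, then $\Sigma_p\preceq(1+1/p)\,\Sigma_\infty$;*

*(ii) if $y\in\mathcal M_d([-1,1])$ and $p\ge2$, then $\Sigma_p\preceq(1+1/\lfloor p/2\rfloor)\,\Sigma_\infty$.*

*Neither constant can be lowered, even for scalar mixtures with finitely many poles in $(-1,1)$.*

In particular, part (ii) applies to reversible chains with no assumption on the state space or the mixing time.

**Corollary 3.3** (Boundary asymptotics). *Let $p\to\infty$. For fixed $R$,*

$$E_p(R)\sim\frac{R^{2p+2}}{\mathrm e^2p^2(1-R^2)}.$$

*If instead $p(1-R)\to c\in[0,\infty)$, then*

$$pE_p(R)\to\sup_{v>c}\ \frac{2v}{\mathrm e^{2v}\left(\frac{v+c}{v-c}\right)^2-1}.$$

## 4 Partial autocorrelations and a one-coefficient bound

In this section $y\in\mathcal M_1([0,R])$ with $0<R\le1$.

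**Theorem 4.1** (Shape).

*(i) There is a finite positive measure $\nu$ on $[0,1]$ such that $\alpha_n=\int t^{n-1}\nu(dt)$ for all $n\ge1$.*

*(ii) For all $n\ge1$, $\alpha_{n+1}\le\alpha_n/(1+\alpha_n)$. Consequently*

$$0\le\alpha_n\le\frac{\alpha_1}{1+(n-1)\alpha_1}<\frac1n .$$

**Theorem 4.2** (Closure under deletion). *The sequence $(\alpha_2,\alpha_3,\dots)$ is the partial autocorrelation sequence of a member of $\mathcal M_1([0,R])$.*

Define

$$\Psi_R(g)=Rg+\sqrt{(1-R^2)\,g(1-g)} .$$

This function is concave and has positive derivative at $g=R^2$. It is therefore an increasing bijection from $[0,R^2]$ to $[0,R]$.

**Theorem 4.3** (One coefficient bounds the remaining gain). *For every $p\ge0$ we have $g_p\le R^2$ and*

$$\Psi_R(g_p)\le\alpha_{p+1}.\tag{5}$$

*For the processes (3), equality holds at $p=0$. Taking $R=1$ and using (2), every mixture satisfies*

$$\alpha_{p+1}^2\le g_p\le\alpha_{p+1}.$$

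## 5 The BIC-selected autoregression

Let $y$ be scalar and Gaussian, observed at times $1-P,\dots,T$. For $0\le p\le P$, regress $y_t$ on $p$ lags by least squares over $t=1,\dots,T$, and let $\hat\sigma_p^2$ be the mean squared residual. BIC selects

$$\hat p\in\arg\min_{0\le p\le P}\{\log\hat\sigma_p^2+p\tau_T^2\},\qquad\tau_T=\sqrt{\log T/T}.$$

Define $\mathcal R_T$ so that $(1+\mathcal R_T)\sigma_\infty^2$ is the mean squared error of the fitted AR($\hat p$) predictor on an independent copy of $y$, given the data.

**Assumption 5.1** (Rates). *(i) $P\tau_T\to\infty$ and $P=o(\sqrt T)$; (ii) $T\delta_T/\log T\to\infty$; (iii) $\delta_T/\tau_T\to c\in[0,\infty)$.*

**Theorem 5.2** (Worst case for BIC). *Let Assumption 5.1 hold, and put $\kappa=1+c-\sqrt{c^2+2c}$. For every $\eta>0$,*

$$\sup_y\mathbb P\{\mathcal R_T>(\kappa+\eta)\tau_T\}\to0,\qquad\sup_y\mathbb P\{\mathcal R_T>(\kappa-\eta)\tau_T\}\to1,$$

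*where the suprema are over Gaussian $y\in\mathcal M_1([0,1-\delta_T])$.*

No forecast of a Gaussian series has mean squared error below $\sigma_\infty^2$, and the true mixture attains that value. So $\kappa\tau_T$ is, to first order, the most that knowing the mixture can gain over this benchmark.

## 6 The unemployment application revisited

Xu's reported gain of 4.2% over an AR(2) comes from a short test sample and a Yule–Walker fit. Our population bounds give it a scale, but they do not test it.

No mixture can gain more than one third over its best AR(2). With the boundary $R=0.98$ used in Xu's simulations, maximizing (4) gives $E_2(R)\approx0.143$, so the ceiling falls to about 12.5%. By Theorem 4.3, a population gain of 4.2% requires $0.042\le\alpha_3\le0.205$. With the boundary it requires $\alpha_3\ge0.081$.

## Conclusions

Nonnegative weights limit how much the remote past can matter for one-step prediction. At every lag order and boundary, one pole plus white noise is the hardest case for an autoregression. Adding components or dimensions cannot make it harder. The same two-atom family is asymptotically least favorable when the coefficients are estimated and the order is chosen by BIC.

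# A Proofs for main results

Call a mixture *finite* if $\Gamma(0)\succ0$ and $F$ consists of finitely many atoms in $(-1,1)$. For finite mixtures, Appendix B defines the inverse spectral density $w$, its Fourier coefficients $Q_h$, the operators $\mathsf A$ and $\mathsf H_n$, the norm $\|\cdot\|_w$ and the matrices $V_n$. That appendix does not use any result proved here.

*Proof of Lemma 2.1.* On the unit circle,

$$\frac{|1-\theta z|^2}{|1-Rz|^2}=\frac\theta R+\frac{(R-\theta)(1-R\theta)}{R\,|1-Rz|^2}.$$

The white share of the variance moves continuously from 0 to 1 as $\theta$ goes from 0 to $R$. This proves the first claim.

The moving-average coefficients are $1$ and $(R-\theta)R^{j-1}$ for $j\ge1$. Hence

$$\sigma_\infty^2=1,\qquad\epsilon_0=\frac{(R-\theta)^2}{1-R^2},\qquad\gamma(1)=R-\theta+R\epsilon_0.\tag{6}$$

The residual variance of $e_n$ given $y_1,\dots,y_n$ is $1-1/\sigma_{n-1}^2$, so $\epsilon_n=\theta^2\epsilon_{n-1}/(1+\epsilon_{n-1})$. For $0<\theta<R$, each step therefore multiplies $1+(1-\theta^2)/\epsilon_n$ by $\theta^{-2}$. Its initial value is $(1-R\theta)^2/(R-\theta)^2$, which gives (4). The endpoint cases are immediate. □

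*Proof of Theorem 3.1.* By Lemma B.4 we may take the mixture finite, with atoms in $[0,R)$. Write $E=E_p(R)$ and let $\theta\in(0,R)$ be a maximizer.

*Step 1: a rational majorant of $m$.* By the definition of $E$,

$$\frac1{m(t)}\ge\sqrt{\frac{1+E-t^2}{E}}\qquad(0<t<R),$$

with equality at $\theta$. The two sides thus have the same tangent at $\theta$. It is the line $(1+E-\theta t)/c_0$, where $c_0^2=E(1+E-\theta^2)$.

The function $1/m$ is log-convex, hence convex, because

$$(-\log m)''(t)=pt^{-2}+(R-t)^{-2}-(R^{-1}-t)^{-2}>0 .$$

So it lies above this tangent. Set

$$M(z)=\frac{c_0}{1+E-\theta z},\qquad N(z)=\frac{\sqrt{1+E}\,(1-\theta z)}{1+E-\theta z}.$$

We have shown that $0\le m\le M$ on $[0,R)$. Both $M$ and $N$ are analytic on the closed unit disc, and expanding the squares gives

$$|M|^2+|N|^2=1\ \text{ on }|z|=1,\qquad N(0)^2=\frac1{1+E}.\tag{7}$$

*Step 2: the Hankel term.* Let $b(t)=(R-t)/(1-Rt)$, so that $t^p=m(t)/b(t)$. By (12), the Cauchy–Schwarz inequality, $m\le M$ and Lemma B.3,

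$$|\langle x,\mathsf H_{p+1}\chi\rangle|=\Big|\sum_i m(t_i)\,\frac{x(t_i)'G_i\,\chi(t_i)}{b(t_i)}\Big|\le\|Mx\|_w\|\chi\|_w .$$

*Step 3: conclusion.* Suppose $x(0)=a$. By Step 2, (7) and (13),

$$\|x\|_w^2+\|\chi\|_w^2-2\langle x,\mathsf H_{p+1}\chi\rangle\ \ge\ \|x\|_w^2-\|Mx\|_w^2=\|Nx\|_w^2\ \ge\ \frac{a'\Sigma_\infty^{-1}a}{1+E}.$$

By (14), the minimum of the left side is $a'\Sigma_p^{-1}a$. Hence $\Sigma_p^{-1}\succeq\Sigma_\infty^{-1}/(1+E)$, which is the asserted bound. Lemma 2.1 gives the equality case. □

*Proof of Theorem 3.2.* By Lemma B.4 take the mixture finite, and change coordinates so that $\Sigma_\infty=I$. If $\mathsf H_n\succeq0$, Lemma B.2 gives $0\prec V_n\preceq I$. If also $\Sigma_{n-1}^{-1}\succeq\frac{k-1}kI$ for some $k\ge1$, then (15) gives

$$\Sigma_n\preceq2V_n-\tfrac{k-1}kV_n^2\preceq\tfrac{k+1}kI,$$

because $2v-\frac{k-1}kv^2$ increases on $[0,1]$. For $k=1$ the condition on $\Sigma_{n-1}$ always holds.

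In case (i), $\mathsf H_n\succeq0$ for every $n\ge1$ by (12), and induction with $n=k$ proves the bound. In case (ii), Lemma B.1(i) gives

$$\langle x,\mathsf H_{2k}x\rangle=\sum_it_i^{2k-2}\,x(t_i)'\tilde G_i\,x(t_i)\ge0 .$$

Induct with $n=2k$, using $\Sigma_{2k-1}\preceq\Sigma_{2k-2}$. Odd orders follow from $\Sigma_{2k+1}\preceq\Sigma_{2k}$.

For sharpness in (i), let $R\uparrow1$ in (4). The limit $(1-\theta^2)\theta^{2p}/(1-\theta^{2p})$ tends to $1/p$ as $\theta\uparrow1$. For (ii), place independent copies of (3) on the even and the odd times. The resulting mixture has atoms $0$ and $\pm\sqrt R$, and its excess is $\epsilon_{\lfloor p/2\rfloor}(\theta,R)$. □

*Proof of Corollary 3.3.* For fixed $R$ put $\theta=R(1-v/p)$. Then $p^2R^{-2p-2}\epsilon_p(\theta,R)$ converges locally uniformly to $v^2\mathrm e^{-2v}/(1-R^2)$, and it is bounded by a constant multiple of this limit. The limit is largest at $v=1$.

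In the second regime put $\theta=1-v/p$. Since $m\le\mathrm e^{-v}$, we have

$$p\,\epsilon_p(\theta,R)\le\frac{2v}{\mathrm e^{2v}-1}\le1,$$

which controls large $v$. Also $m\to\mathrm e^{-v}(v-c)/(v+c)$. If $c>0$, the convergence is uniform for bounded $v$, and the claim follows. If $c=0$, pointwise convergence and the upper bound 1 suffice. □

*Proof of Theorem 4.1.* By Hausdorff's theorem, the moment sequences of finite positive measures on $[0,1]$ are exactly the completely monotone sequences. They are therefore closed under sums, products and pointwise limits. By Lemma B.4 it suffices to treat finite mixtures.

(i) Write the inverse covariance operator as $\mathbf Q=Q_0(I-\Pi)$. By Lemma B.1(ii), $\Pi$ has nonnegative entries. Its row sums all equal a number below one, because $\sum_hQ_h=w(1)>0$.

Let $U=\mathbb Z\setminus\{0,\dots,n-1\}$. The coefficients for regressing $y_U$ on $y_{U^c}$ are

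$$-\mathbf Q_{UU}^{-1}\mathbf Q_{UU^c}=\sum_{k\ge0}\Pi_{UU}^k\Pi_{UU^c}.$$

Thus $\alpha_n$ is a sum over paths from $n$ to $0$ with intermediate points in $U$. Each path contributes the product of the entries of $\Pi$ along it.

Label the points $n+j$ as "right" and the points $-j$ as "left", for $j\ge0$. In these labels the set of paths does not depend on $n$. A step within one side has a weight that does not depend on $n$. A step between $n+j$ and $-k$ has weight $Q_0^{-1}\sum_iG_it_i^{j+k}\,t_i^{n-1}$. Each path therefore contributes a moment sequence in $n-1$, and so does the sum.

(ii) By (12), $\mathsf H_n\succeq\mathsf H_{n+1}$, so $V_n\le V_{n+1}$. Since $V_n=\sigma_{n-1}^2(1-\alpha_n)$, this says $(1+\alpha_n)(1-\alpha_{n+1})\ge1$. Rearrange and iterate. □

*Proof of Theorem 4.2.* Normalize $\gamma(0)=1$, put $\alpha=\alpha_1\in[0,1)$, and define $\psi$ by

$$\sum_{h\ge0}\gamma(h)z^h=\frac1{1-z\psi(z)}.$$

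Geronimus's theorem (Simon, 2005, Chapter 3) states that the partial autocorrelations are the Schur parameters of $\psi$. That is, $\psi(0)=\alpha$, and

$$\psi_1=\frac{\psi-\alpha}{z(1-\alpha\psi)}$$

corresponds in the same way to the unit-variance covariance $\tilde\gamma$ with partial autocorrelations $(\alpha_2,\alpha_3,\dots)$.

Let $X$ be multiplication by $\rho$ on $L^2(F)$, so $0\preceq X\preceq RI$. Split the space into the constants and their orthogonal complement, and write

$$X=\begin{pmatrix}\alpha&v'\\v&D\end{pmatrix},\qquad k(z)=v'(I-zD)^{-1}v,\qquad\tilde D=D+\frac{vv'}{1-\alpha}.$$

Block inversion of $I-zX$ gives $\psi=\alpha+zk$. For small $z$, the Sherman–Morrison formula then gives

$$\frac1{1-z\psi_1}=1+\frac{zk}{(1-\alpha^2)\{1-zk/(1-\alpha)\}}=1+\frac{z\,v'(I-z\tilde D)^{-1}v}{1-\alpha^2}.$$

So $\tilde\gamma(h)=\int t^{h-1}\mu(dt)$ for $h\ge1$, where $\mu$ is the spectral measure of $\tilde D\succeq0$ at the vector $v/\sqrt{1-\alpha^2}$.

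The operator $RI-X$ stays positive semidefinite when its corner entry is raised to $1-\alpha$. Taking the Schur complement gives $\tilde D\preceq RI$. Next, $vv'\preceq(1-\alpha)\tilde D$ implies $v'(\tilde D+\eta I)^{-1}v\le1-\alpha$ for every $\eta>0$. Hence $\int t^{-1}d\mu\le1/(1+\alpha)\le1$. The measure $t^{-1}\mu(dt)$, completed to total mass one by an atom at zero, is supported in $[0,R]$ and represents $\tilde\gamma$. □

*Proof of Theorem 4.3.* By (2) and Theorem 4.2 it suffices to take $p=0$. For the processes (3), formula (6) gives $g_0\le R^2$ and

$$\alpha_1=\frac{\sqrt{(1-R^2)\epsilon_0}+R\epsilon_0}{1+\epsilon_0}=\Psi_R(g_0).$$

Now take $R<1$ and a finite mixture with $\gamma(0)=1$. Compare it with the mixture, marked $\dagger$, that has mass $\alpha_1/R$ at $R$ and the remaining mass at zero. The covariances agree at lags 0 and 1, and $\gamma^\dagger(h)=\alpha_1R^{h-1}\ge\gamma(h)$ for $h\ge2$.

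Let $s$ be the spectral density, normalized as in Appendix B. The Kolmogorov–Szegő formula states that $\log\sigma_\infty^2=\frac1{2\pi}\int\log s\,d\omega$. Since $\log u\le u-1$ and $Q_h\le0$ for $h\ge1$,

$$\log\frac{(\sigma_\infty^\dagger)^2}{\sigma_\infty^2}\le\frac1{2\pi}\int(s^\dagger-s)\,w\,d\omega=2\sum_{h\ge2}Q_h\{\gamma^\dagger(h)-\gamma(h)\}\le0 .$$

Thus $g_0\le g_0^\dagger=\Psi_R^{-1}(\alpha_1)$. Letting $R\uparrow1$ covers finite mixtures when $R=1$. Lemma B.4 covers general $F$. □

*Proof of Theorem 5.2.* It suffices to work along an arbitrary sequence of processes in the class. Normalize $\sigma_\infty^2=1$, and write $\tau=\tau_T$ and $R=1-\delta_T$. We use the notation of Appendix C.

*Step 1: reduction to a population criterion.* The order-$P$ least squares estimate is $\hat\beta=\beta+\hat C^{-1}\xi$. By Lemma C.1,

$$|\hat\beta-\beta|^2=o_{\mathbb P}(\tau),\qquad\hat\sigma_P^2=\frac1T\sum_tr_t^2-\xi'\hat C^{-1}\xi\xrightarrow{\mathbb P}1 .$$

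The order-$p$ estimate $\hat\beta^{(p)}$ is the projection of $\hat\beta$ onto the first $p$ coordinates in the metric $\hat C$. The squared distance in that metric is $\hat\sigma_p^2-\hat\sigma_P^2$. The squared Euclidean distance from $\beta$ to the same subspace is $\epsilon_p-\epsilon_P$, and $\epsilon_P\le1/P=o(\tau)$ by Theorem 3.2. Since $\|\hat C-I\|\to0$ in probability,

$$\hat\sigma_p^2/\hat\sigma_P^2-1=\epsilon_p+o_{\mathbb P}(1)(\epsilon_p+\tau)\quad\text{uniformly in }p\le P.\tag{8}$$

At $p=\lceil1/\tau\rceil$ we have $\epsilon_p+p\tau^2\le2\tau+\tau^2$. Comparing with this order in (8) shows that $\epsilon_{\hat p}\le3\tau$ with probability tending to one. Any minimizer of $\epsilon_p+p\tau^2$ also has $\epsilon_p\le3\tau$. Uniformly over orders with $\epsilon_p\le3\tau$, the BIC criterion equals $\log\hat\sigma_P^2+\epsilon_p+p\tau^2+o_{\mathbb P}(\tau)$. Therefore

$$\epsilon_{\hat p}+\hat p\tau^2\le\min_{p\le P}(\epsilon_p+p\tau^2)+o_{\mathbb P}(\tau).\tag{9}$$

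Also $\mathcal R_T=\epsilon_P+|\hat\beta^{(\hat p)}-\beta|^2$ and $|\hat\beta^{(\hat p)}-\hat\beta|^2=(1+o_{\mathbb P}(1))(\hat\sigma_{\hat p}^2-\hat\sigma_P^2)$. Together with (8), these give

$$\mathcal R_T=\epsilon_{\hat p}+o_{\mathbb P}(\tau).\tag{10}$$

The remaining steps use two identities. For fixed $a>0$,

$$\epsilon_n-\epsilon_{n+1}=\sigma_n^2\alpha_{n+1}^2,\qquad\Psi_R\Big(\frac{a\tau}{1+a\tau}\Big)=\{a+\sqrt{2ca}+o(1)\}\tau .\tag{11}$$

The increasing function $a+\sqrt{2ca}$ equals one at $a=\kappa$.

*Step 2: upper bound.* Fix $a>\kappa$ and let $q$ be the least index with $\epsilon_q\le a\tau$. By Theorem 3.2, $q\le\lceil1/(a\tau)\rceil\le P$ for large $T$.

For $n<q$ we have $g_n>a\tau/(1+a\tau)$. By (5) and (11), there is a constant $\zeta>0$ such that, for large $T$, $\epsilon_n-\epsilon_{n+1}\ge(1+\zeta)\tau^2$ for all $n<q$. On the event $\hat p<q$, (9) then gives

$$\frac\zeta{1+\zeta}(\epsilon_{\hat p}-\epsilon_q)\le\epsilon_{\hat p}-\epsilon_q-(q-\hat p)\tau^2\le o_{\mathbb P}(\tau).$$

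On the complementary event, $\epsilon_{\hat p}\le\epsilon_q$. By (10), $\mathcal R_T\le a\tau+o_{\mathbb P}(\tau)$.

*Step 3: lower bound.* Fix $0<a<\kappa$ and take (3) with $\theta=R-\sqrt{a\tau(1-R^2)}$. Then $\epsilon_0=a\tau$ and $\alpha_1=\Psi_R(g_0)$. By Theorem 4.1 and (11), there is a constant $\zeta\in(0,1)$ such that, for large $T$ and all $n$,

$$\epsilon_n-\epsilon_{n+1}\le\sigma_0^2\alpha_1^2\le(1-\zeta)\tau^2 .$$

Comparing with $p=0$ in (9) gives $\zeta\hat p\tau^2\le o_{\mathbb P}(\tau)$. Hence $0\le\epsilon_0-\epsilon_{\hat p}\le\hat p\tau^2=o_{\mathbb P}(\tau)$. By (10), $\mathcal R_T=a\tau+o_{\mathbb P}(\tau)$. □

# B The inverse covariance of a mixture

Consider a finite mixture with atoms $\rho_k$ and matrix weights $W_k$. Its spectral density, multiplied by $2\pi$, is the value at $z=\mathrm e^{i\omega}$ of

$$s(z)=\sum_kW_k\,\phi_{\rho_k}(z),\qquad\phi_\rho(z)=\frac{1-\rho^2}{(1-\rho z)(1-\rho/z)}.$$

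On the unit circle, $s$ is real, symmetric, positive definite and even in $\omega$. Write $w=s^{-1}=\sum_hQ_hz^h$ there. Then $Q_h=Q_{-h}=Q_h'$.

**Lemma B.1** (Inverse autocovariances). *The following hold with finite sums.*

*(i) For $h\ge2$, $Q_h=-\sum_i\tilde G_it_i^{h-2}$, where $\tilde G_i\succeq0$ and $t_i\in(-1,1)$.*

*(ii) If all $\rho_k\ge0$, then for $h\ge1$, $Q_h=-\sum_iG_it_i^{h-1}$, where $G_i\succeq0$ and $0\le t_i\le\max_k\rho_k$.*

*Proof.* Put $u=\cos\omega$ and $\lambda(\rho)=2\rho/(1+\rho^2)$, which increases on $[-1,1]$. Then

$$\phi_\rho=\frac{1-\rho^2}{1+\rho^2}\cdot\frac1{1-\lambda(\rho)u}.$$

So $s=B'(I-uS)^{-1}B$, where $S$ is symmetric with eigenvalues $\lambda(\rho_k)$ and $B$ has rank $d$.

Choose orthonormal coordinates in which $B=(B_1',0)'$ with $B_1$ invertible, and in which $S_{22}$ is diagonal. Its diagonal entries are $\lambda_i=\lambda(t_i)$, with $t_i$ between the smallest and largest atoms. Let $v_i$ be the columns of $S_{12}$. Block inversion gives

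$$B_1wB_1'=I-uS_{11}-\sum_iv_iv_i'\,\frac{u^2}{1-\lambda_iu}.$$

If $\lambda_i\ne0$, then

$$\frac{u^2}{1-\lambda_iu}=\frac1{\lambda_i^2}\Big\{\frac{1+t_i^2}{1-t_i^2}\,\phi_{t_i}-1\Big\}-\frac u{\lambda_i}.$$

The $h$th Fourier coefficient of $\phi_t$ is $t^{|h|}$. That of $u^2$ is $\frac14\,0^{h-2}$ for $h\ge2$. This proves (i).

In case (ii), $S\succeq0$. So $v_i=0$ whenever $\lambda_i=0$, and $S_{11}-\sum_{\lambda_i>0}v_iv_i'/\lambda_i\succeq0$. This last matrix multiplies $-u$, so it supplies one further term with $t=0$. □

Identify $x\in\ell^2(\mathbb N_0;\mathbb R^d)$ with the power series $x(z)=\sum_jx_jz^j$. For $n\ge1$, define

$$\mathsf A=[Q_{j-k}]_{j,k\ge0},\qquad\mathsf H_n=[-Q_{n+j+k}]_{j,k\ge0},\qquad\|x\|_w^2=\langle x,\mathsf Ax\rangle=\frac1{2\pi}\int_{-\pi}^\pi x^*wx\,d\omega .$$

For nonnegative atoms, Lemma B.1(ii) gives

$$\langle x,\mathsf H_n\chi\rangle=\sum_it_i^{n-1}\,x(t_i)'G_i\,\chi(t_i),\qquad\text{so}\quad\mathsf H_n\succeq\mathsf H_{n+1}\succeq0.\tag{12}$$

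**Lemma B.2** (Prediction errors). *For $a\in\mathbb R^d$ and $n\ge1$,*

$$a'\Sigma_\infty^{-1}a=\min_{x(0)=a}\|x\|_w^2,\tag{13}$$

$$a'\Sigma_{n-1}^{-1}a=\min_{x(0)=a,\ \chi}\big\{\|x\|_w^2+\|\chi\|_w^2-2\langle x,\mathsf H_n\chi\rangle\big\}.\tag{14}$$

*Moreover $\Sigma_\infty=[\mathsf A^{-1}]_{00}$, and $V_n:=[(\mathsf A+\mathsf H_n)^{-1}]_{00}$ satisfies*

$$\Sigma_n=2V_n-V_n\Sigma_{n-1}^{-1}V_n.\tag{15}$$

*If $d=1$, then $V_n=\sigma_{n-1}^2(1-\alpha_n)$.*

*Proof.* The covariance operator on $\ell^2(\mathbb Z;\mathbb R^d)$ is bounded, with bounded inverse $\mathbf Q=[Q_{j-k}]$. By block inversion, the residuals of $y_U$ after projection on $y_{U^c}$ have covariance $\mathbf Q_{UU}^{-1}$.

For $U=\mathbb N_0$ we have $\mathbf Q_{UU}=\mathsf A$. For $U=\{n+j\}_{j\ge0}\cup\{-j\}_{j\ge0}$ we have

$$\mathbf Q_{UU}=\begin{pmatrix}\mathsf A&-\mathsf H_n\\-\mathsf H_n&\mathsf A\end{pmatrix}.$$

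Every positive invertible operator $\mathsf B$ satisfies $a'([\mathsf B^{-1}]_{00})^{-1}a=\min_{x_0=a}\langle x,\mathsf Bx\rangle$. This gives (13) and (14).

The diagonal and off-diagonal blocks of the inverse of the displayed operator are $\frac12\{(\mathsf A-\mathsf H_n)^{-1}\pm(\mathsf A+\mathsf H_n)^{-1}\}$. So the residuals of $y_n$ and $y_0$, given $y_1,\dots,y_{n-1}$, both have covariance $\Sigma_{n-1}$. Their cross-covariance is the symmetric matrix $\Delta_n=\Sigma_{n-1}-V_n$. Now use $\Sigma_n=\Sigma_{n-1}-\Delta_n\Sigma_{n-1}^{-1}\Delta_n$ and, when $d=1$, $\alpha_n=\Delta_n/\sigma_{n-1}^2$. □

**Lemma B.3** (Boundary inequality). *Suppose all atoms lie in $[0,R)$ with $R<1$, and put $b(z)=(R-z)/(1-Rz)$. Then, for every $x$,*

$$\sum_i\frac{x(t_i)'G_i\,x(t_i)}{b(t_i)}\le\|x\|_w^2 .$$

*Proof.* By density we may take $x$ to be a polynomial. Lemma B.1(ii) gives the identity of rational functions

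$$w(z)=Q_0-\sum_iG_i\Big\{\frac z{1-t_iz}+\frac1{z-t_i}\Big\}.$$

By the residue theorem,

$$-\frac1{2\pi i}\oint_{|z|=1}\frac{x(z)'w(z)x(z)}{b(z)}\,dz=\sum_i\frac{x(t_i)'G_i\,x(t_i)}{b(t_i)}+(1-R^2)\,x(R)'w(R)x(R).$$

Since $\rho_k<R<1$, each $\phi_{\rho_k}(R)$ is positive. Hence $w(R)=s(R)^{-1}\succ0$, and the last term is nonnegative.

On the unit circle, $|b|=1$. Also $|x'wx|\le x^*wx$ there, because $w$ is real and positive definite. So the left side is at most $\|x\|_w^2$. □

**Lemma B.4** (Approximation). *Let $F$ be supported in $[0,R]$ with $R\le1$, or in $[-1,1]$. There are finite mixtures, with atoms in $[0,R)$ or $(-1,1)$ respectively, whose $\Sigma_q$ converge to those of $F$ for every finite $q$. In the scalar case every $\alpha_n$ converges as well. Consequently, bounds of the form $\Sigma_p\preceq C\Sigma_\infty$, or $g_p\le\Phi(\alpha_{p+1})$ with $\Phi$ continuous, extend from such finite mixtures to $F$.*

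*Proof.* Add white noise of covariance $\eta I$, and move the mass of $F$ to grids of vanishing mesh in the stated interval. For fixed $\eta$, the covariance matrices of finite blocks converge and are at least $\eta I$. So the prediction errors converge.

Next, $a'\Sigma_qa$ is an infimum of functions that are continuous and nondecreasing in $\eta$. It therefore converges to its value for $F$ as $\eta\downarrow0$. Take a diagonal sequence. In the scalar case the limiting Toeplitz matrices are nonsingular, so the $\alpha_n$ converge.

For the last claim, weaken the bound by replacing $\Sigma_\infty$ with $\Sigma_q$. Pass to the limit along the sequence, and then let $q\to\infty$. □

# C Sample moments near the unit root

Let $y\in\mathcal M_1([0,1-\delta_T])$ be Gaussian, with innovations $e_t$ of variance one. Let $z_t\in\mathbb R^P$ be the Gram–Schmidt orthonormalization of $y_{t-1},\dots,y_{t-P}$ in $L^2$. Write $y_t=\beta'z_t+r_t$ with $r_t\perp z_t$, and put

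$$\hat C=\frac1T\sum_{t=1}^Tz_tz_t',\qquad\xi=\frac1T\sum_{t=1}^Tz_tr_t .$$

**Lemma C.1** (Uniform moment bounds). *Under Assumption 5.1, uniformly over the class,*

$$\mathbb E\|\hat C-I\|_{\mathrm F}^2\to0,\qquad\mathbb E|\xi|^2=o(\tau_T),\qquad\frac1T\sum_tr_t^2\xrightarrow{\mathbb P}1 .$$

*Proof.* Write $\operatorname{av}$ for the average over $[-\pi,\pi]$, and normalize spectral densities to average to the variance. The spectral density matrix of $z_t$ has rank one, since all coordinates are filters of $y$. Let $K(\omega)$ be its trace, so that $\operatorname{av}K=P$.

*A uniform bound on $K$.* Consider one AR(1) with pole $\rho\in[0,1-\delta_T]$, and a complex linear combination of $P$ consecutive values. By the Markov property, its autocorrelation at lags $|h|\ge P$ has modulus at most $\rho^{|h|-P+1}$. Its spectral density is therefore at most $\Lambda:=2P+2/\delta_T$ times its variance. Both quantities are linear in $F$, so the same bound holds for $y$. Hence $K\le\Lambda$.

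*An integral bound on $K$.* Write the order-$k$ prediction residual as $e_t+u_{k,t}$, where $\operatorname{Var}u_{k,t}=\epsilon_k$. By time reversal, coordinate $k+1$ of $z_t$ has the same spectral density as $(e_t+u_{k,t})/\sigma_k$. So $K\le2P+K_1$ for some $K_1\ge0$ with

$$\operatorname{av}K_1=2\sum_{k<P}g_k\le2\sum_{k<P}\frac1{k+1}\le2(1+\log P),$$

where we used Theorem 3.2. It follows that $\operatorname{av}K^2\le2P^2+2\Lambda(1+\log P)$.

*The Gram matrix.* Put $C_h=\mathbb Ez_{t+h}z_t'$. The Gaussian fourth-moment formula and Parseval's identity give

$$\mathbb E\|\hat C-I\|_{\mathrm F}^2=\frac1T\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)\{(\operatorname{tr}C_h)^2+\operatorname{tr}(C_h^2)\}\le\frac2T\operatorname{av}K^2\to0 .$$

*The score.* Write $r_t=e_t+u_t$ with $u_t=u_{P,t}$. The vectors $z_te_t$ are martingale differences, so $\mathbb E|T^{-1}\sum_tz_te_t|^2=P/T$.

Put $c_h=\mathbb Ez_{t+h}u_t$, so that $c_0=0$. Let $\gamma_u$ and $s_u$ be the autocovariance and spectral density of $u$. Then

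$$\mathbb E\Big|\frac1T\sum_tz_tu_t\Big|^2=\frac1T\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)\{\gamma_u(h)\operatorname{tr}C_h+c_h'c_{-h}\}.$$

The first part of the sum is the average of $s_u$ times a Fejér mean of $K$, so it is at most $\Lambda\epsilon_P$. The second part is at most $\sum_h|c_h|^2=\operatorname{av}(Ks_u)\le\Lambda\epsilon_P$. Since $\epsilon_P\le1/P$,

$$\mathbb E|\xi|^2\le\frac{2P}T+\frac{4\Lambda}{TP}=o(\tau_T).$$

Finally, $T^{-1}\sum_te_t^2\to1$ in probability and $\mathbb Eu_t^2\le1/P\to0$. This gives the last claim. □
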